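# Regression with Noisy Covariates near Low-Dimensional Sets: Minimax Rates and the Role of Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regression when the covariates lie on an unknown $d$-dimensional set in $\mathbb R^D$ but are observed, in training and at prediction time, with Gaussian noise of variance $\tau^2$ per coordinate. We assume bounded responses, an $s$-Hölder regression function and an Ahlfors regular design. On smooth manifolds the minimax mean squared error is of exact order $\min\{1,\,n^{-2s/(2s+d)}+(\tau^2+\tau^4D/n)^{\min(s,1)}\}$, and one principal component projection suffices to attain it. On general Ahlfors regular sets, for $s\le1$ and known $\tau$, it is $\min\{1,\,n^{-2s/(2s+d)}+\tau^{2s}+(\tau^4D/n)^{2s/(d+4)}\}$ up to a logarithmic factor, and is attained by local projections computed from coarse to fine scales. Rules that use the training covariates only through their distances to the query have worst-case error at least $\min\{1,\tau^2\sqrt D\}^s$, up to logarithms, even on a flat cube. No constant depends on $D$.**

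## I. Introduction

Our data are $n\ge2$ i.i.d. pairs $(Z_i,Y_i)$ distributed as
$$Z=X+\tau\xi,\qquad \mathbb E[Y\mid X]=f(X),\qquad |Y|\le1 .$$
The latent point $X$ has law $\rho$, whose support $\mathcal M$ lies in the unit ball of $\mathbb R^D$ and has integer dimension $1\le d<D$. The noise $\xi\sim\mathcal N(0,I_D)$ is independent of $(X,Y)$. Given a new noisy point $Z_0=X_0+\tau\xi_0$, the error of a prediction is
$$\mathrm{MSE}:=\mathbb E\big(\widehat f(Z_0)-f(X_0)\big)^2 .$$
The noise has length about $\tau\sqrt D$, which may far exceed the diameter of $\mathcal M$.

When $\tau=0$, the rate $n^{-2s/(2s+d)}$ of Stone [3] is reached, for suitable $s$, by methods that never estimate $\mathcal M$ [4], [5]. Liao, Maggioni and Vigogna [1], [2] reach it, up to logarithms, by fitting polynomials in the local principal coordinates of Geometric Multi-Resolution Analysis (GMRA) [6]. They also report in [1] that omitting the projections degrades the estimator once the covariates are noisy, a case outside their theorems. This suggests two questions: (I) **how much covariate noise can regression tolerate**, and how does this depend on the geometry? (II) **must an estimator adapt to the geometry** to tolerate that much?

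Theorems 1 and 2 answer (I) for manifolds and for rough sets, with different rates. Theorem 3 and Proposition 1 answer (II) for two classes of estimators. To illustrate, let $f$ be Lipschitz and $h=n^{-1/(d+2)}$. Up to logarithms, the noiseless rate $h^2$ survives under the following conditions.

| Setting | Condition |
|---|---|
| Manifolds, best estimator | if and only if $\tau\lesssim h$ and $\tau^4D\lesssim h^{-d}$ |
| Ahlfors regular sets, best estimator | if and only if $\tau\lesssim h$ and $\tau^4D\lesssim h^{2}$ |
| Flat cube, distances to the query only | only if $\tau^4D\lesssim h^{4}$ |

The terms $\tau^2$ and $\tau^4D/n$ are known for linear latent structure, in classification with factor models [7] and in clustering of two-component mixtures [8]. Regression with linear structure and noisy covariates is studied in [9], [10]. The effect of high-dimensional noise on local PCA and on kernel matrices is analyzed in [11], [12]. In [13], [14] the response is determined by the observed point through its position along a manifold, which is a different model. To our knowledge, the minimax rates for the present model were not known.

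Throughout, $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $d$, $s$ and the geometric constant $\vartheta$ below.

## II. Regression on Noisy Manifolds

### A. Model classes and estimator

The **functional class** $\mathcal C^s$ consists of the $f:\mathbb R^D\to\mathbb R$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ have operator norm at most 1, the last being Hölder with exponent $s+1-\lceil s\rceil$ and constant 1.

Fix $\vartheta$ larger than a constant depending on $d$. The **geometric class** $\mathcal G_{\rm set}$ consists of the Ahlfors regular measures:
$$\vartheta^{-1}r^d\le\rho(B(x,r))\le\vartheta r^d\qquad(x\in\mathcal M,\ 0<r\le2).$$
The subclass $\mathcal G_{\rm man}$ requires in addition that each $\mathcal M\cap B(x,1/\vartheta)$, $x\in\mathcal M$, lie in a graph $\{x+t+\psi_x(t):t\in T_x\}$. Here $T_x$ is a $d$-dimensional subspace, $\psi_x:T_x\to T_x^\perp$ vanishes at 0 together with its derivative, and its derivatives of orders $1,\dots,\max(2,\lceil s\rceil)$ are bounded by $\vartheta$. Any compact smooth manifold in the unit ball, with a density bounded above and below, qualifies for some $\vartheta$.

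Let $\mathcal R(\mathcal G)$ be the minimax MSE over $\rho\in\mathcal G$, $f\in\mathcal C^s$ and admissible laws of $Y$. Set
$$\bar\tau^2:=\tau^2+\tau^4D/n,\qquad s_1:=\min(s,1).$$

Algorithm 1 projects once, at the coarsest scale, keeping a bounded number $k$ of components. Its partition follows Birman and Solomjak [15]. Including the query in the design, with label zero, follows Azoury and Warmuth [16], and our leave-one-out analysis follows Forster and Warmuth [17].

> **Algorithm 1** Projected regression
>
> **Input:** data, query $Z_0$, smoothness $s$, rank $k$
>
> 1. Let $\mathbf Z$ have rows $Z_1,\dots,Z_m$, where $m=\lfloor n/2\rfloor$. Let the columns of $U$ be the top $k$ orthonormal eigenvectors of $\mathbf Z\mathbf Z^T$. Set $A\leftarrow m^{-1/2}U^T\mathbf Z$.
> 2. For $i\in I:=\{0,m+1,\dots,n\}$, let $W_i$ be $AZ_i$ clipped coordinatewise to $[-1,1]^k$.
> 3. Starting from $[-1,1]^k$, split every dyadic cube $Q$ with $n_Q\ell_Q^{2s}>1$, where $\ell_Q$ is its side and $n_Q$ counts the $W_i$ in it.
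> 4. Let $H$ be the orthogonal projector of $\mathbb R^I$ onto the vectors $(p(W_i))_{i\in I}$, where $p$ is a polynomial of degree $<s$ on each leaf.
>
> **Output:** $\sum_{i\ne0}H_{0i}Y_i$, clipped to $[-1,1]$ (or 0 if $m<k$).

*Theorem 1:* For all $s>0$, $n\ge2$, $D>d$ and $\tau\ge0$,
$$\mathcal R(\mathcal G_{\rm man})\asymp\min\Big\{1,\ n^{-\frac{2s}{2s+d}}+\Big(\tau^2+\frac{\tau^4D}{n}\Big)^{\min(s,1)}\Big\}.$$
Algorithm 1 attains the upper bound for a suitable $k=k(d,\vartheta)$, without knowledge of $\tau$.

Thus prediction is uniformly consistent exactly when $n\to\infty$, $\tau\to0$ and $\tau^4D=o(n)$. Lower bounds are proved in Section IV.

### B. Proof of the upper bound

We use a standard fact [18]. For an $m\times D$ standard Gaussian matrix $\Xi$, we have $\mathbb E\|\Xi\|^2\lesssim D+m$, and with probability at least $1-2e^{-m/2}$,
$$\|\Xi\Xi^T-DI\|\lesssim\sqrt{Dm}+m. \tag{1}$$

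Call a vector *relevant* if it is a chord $x'-x$ of $\mathcal M$ or belongs to some $T_x$. Preserving chords is the principle of Whitney reduction [19]. The first lemma shows that the global second moment $\Sigma=\mathbb E XX^T$ detects all chords, however short.

*Lemma 1:* If $\rho\in\mathcal G_{\rm man}$, then $u^T\Sigma u\ge c\|u\|^2$ for every relevant $u$.

*Proof:* Let $u\in T_x$ be a unit vector. In graph coordinates, the part of $\mathcal M\cap B(x,1/\vartheta)$ where $|\langle u,\cdot\rangle|\le\epsilon$ lies over a slab. It is covered by $C\epsilon^{1-d}$ sets of diameter $C\epsilon$, so it has mass at most $C\epsilon$. The whole ball has mass at least $\vartheta^{-d-1}$. Taking $\epsilon$ small gives $u^T\Sigma u\ge c$.

The direction of a chord of length at most $r$ is within $Cr$ of a unit tangent vector, and $u\mapsto(u^T\Sigma u)^{1/2}$ is 1-Lipschitz. This settles chords shorter than a small constant $r$.

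If a longer chord has direction $u$, then $|\langle u,\cdot\rangle|\ge r/2$ at one endpoint. The ball of radius $r/4$ about that endpoint gives the claim. ∎

Write $\mathbf Z=\mathbf X+\tau\Xi$ and $A_0:=m^{-1/2}U^T\mathbf X$, so that $\|A_0\|\le1$.

*Lemma 2:* There are constants $k$ and $c_0$ such that, if $\bar\tau\le c_0$ and $m\ge k$:

(a) with probability at least $1-C/n$, $\|A_0u\|\ge c\|u\|$ for every relevant $u$;

(b) an independent pair $(X,Z)$ satisfies $\mathbb E\|AZ-A_0X\|^2\lesssim\bar\tau^2$.

*Proof:* Put
$$E:=\mathbf Z\mathbf Z^T-\tau^2DI-\mathbf X\mathbf X^T=\tau(\mathbf X\Xi^T+\Xi\mathbf X^T)+\tau^2(\Xi\Xi^T-DI).$$
The row space of $\mathbf X$ has dimension at most $m$, and $\|\mathbf X\|\le\sqrt m$. Applying (1) both on that space and on $\mathbb R^D$ gives $\|E\|\lesssim m\bar\tau$ with probability at least $1-4e^{-m/2}$.

The columns of $U$ are top eigenvectors of $\mathbf X\mathbf X^T+E$. Since $\operatorname{tr}\mathbf X\mathbf X^T\le m$, Weyl's inequality gives
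$$\|(I-UU^T)\mathbf X\|^2\le m/k+2\|E\| .$$
Hence, with $\widehat\Sigma=\mathbf X^T\mathbf X/m$, every unit vector $u$ satisfies
$$\|A_0u\|^2\ge u^T\Sigma u-\|\widehat\Sigma-\Sigma\|-1/k-2\|E\|/m .$$
As $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/m$, part (a) follows from Lemma 1 and Markov's inequality.

For (b), write $AZ-A_0X=\tau m^{-1/2}U^T\Xi X+\tau A\xi$. The first term has norm at most $\tau m^{-1/2}\|\Xi X\|$, whose mean square is at most $\tau^2$. The second has mean square
$$\tau^2\,\mathbb E\|A\|_F^2\le\tau^2k\,\mathbb E\|\mathbf Z\|^2/m\lesssim\tau^2(1+\tau^2D/m).\qquad∎$$

*Proof of the upper bound in Theorem 1:* We may assume the hypotheses of Lemma 2, since otherwise the claimed rate is of order one. Condition on the first $m$ samples and on the event in (a); its complement contributes $O(1/n)$. Let $\zeta_i:=W_i-A_0X_i$. These vectors are bounded, and clipping has only decreased their norms.

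**1. Local polynomials.** For each $x\in\mathcal M$ there is a polynomial $p_x$ of degree $<s$, with bounded coefficients, such that
$$|f(x')-p_x(A_0x')|\lesssim\|x'-x\|^s\qquad(x'\in\mathcal M). \tag{2}$$
For $s\le1$, take the constant $f(x)$. For $s>1$, let $R:\mathbb R^k\to T_x$ be a left inverse of $A_0|_{T_x}$ of bounded norm. The map $F(t)=t+RA_0\psi_x(t)$ has derivative $I$ at 0. It is therefore invertible on a ball of fixed radius, and its inverse has bounded derivatives up to order $\lceil s\rceil$.

Define $g$ by $g(F(t))=f(x+t+\psi_x(t))$. Then $g$ has bounded $C^s$ norm near 0, and $f(x')=g(RA_0(x'-x))$ for $x'\in\mathcal M$ near $x$. The Taylor polynomial of $g$ gives (2) for such $x'$. For other $x'$, (2) follows from boundedness.

**2. Bias.** In a nonempty leaf $Q$, let $i_0$ minimize $\|\zeta_i\|$. By Lemma 2(a), $\|X_i-X_{i_0}\|\lesssim\ell_Q+\|\zeta_i\|$ whenever $W_i\in Q$. Thus (2) gives
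$$|f(X_i)-p_{X_{i_0}}(W_i)|\lesssim\ell_Q^s+\|\zeta_i\|^{s_1}.$$
Every leaf has $n_Q\ell_Q^{2s}\le1$. So if $N$ is the number of leaves and $\mathbf f=(f(X_i))_{i\in I}$,
$$\|(I-H)\mathbf f\|^2\lesssim N+\sum_i\|\zeta_i\|^{2s_1}. \tag{3}$$

**3. Number of leaves.** At most $n\ell^{2s}$ cubes of side $\ell$ are split. Since $\mathcal M$ is covered by $C\ell^{-d}$ balls of radius $\ell$, at most $C\ell^{-d}$ of these cubes contain a point with $\|\zeta_i\|\le\ell$. The remaining split cubes number at most $\ell^{2s}\#\{i:\|\zeta_i\|>\ell\}$. Summing over dyadic $\ell$,
$$N\lesssim n^{\frac d{2s+d}}+\sum_i\|\zeta_i\|^{2s_1}. \tag{4}$$

**4. Prediction.** With $\eta_i=Y_i-f(X_i)$, the error before clipping is
$$((H-I)\mathbf f)_0+(H\eta)_0-H_{00}Y_0 .$$
The indices in $I$ are exchangeable. Given the covariates, the $\eta_i$ are independent and centered, with variance at most 1. Averaging over the index, the mean squared error is at most
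$$\frac3{|I|}\,\mathbb E\big[\|(I-H)\mathbf f\|^2+2\operatorname{tr}H\big].$$
Now use $\operatorname{tr}H\lesssim N$, (3) and (4). Finally, average over the first $m$ samples and apply Lemma 2(b) and Jensen's inequality. ∎

## III. Multiscale Regression on Noisy Sets

Lemma 1 fails on rough sets, where short chords may point in directions that are visible only locally. Local PCA needs neighborhoods, but noisy squared distances fluctuate by about $\tau^2\sqrt D$ [11], [12]. In [1] the tree is built from ambient distances before any projection is computed. We instead alternate the two operations, using the projection at one scale to find the neighborhood at the next. Each projection is the out-of-sample map of classical multidimensional scaling, as in [20], with the noise removed from the Gram matrix.

Let $L=\log n$. For a large constant $K$, set
$$r_*:=K\max\Big\{n^{-\frac1{2s+d}},\ \tau\sqrt L,\ (\tau^4DL/n)^{\frac1{d+4}}\Big\}.$$
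If $r_*>1$, we predict 0. Otherwise put $r_j=2^{1-j}$ and let $J$ be the largest integer with $r_J\ge r_*$. Choose disjoint batches $I_0,\dots,I_J\subset\{1,\dots,n\}$ of sizes $|I_j|=\lfloor2^{j-J-1}n\rfloor$.

> **Algorithm 2** Coarse-to-fine regression
>
> **Input:** data, query $Z_0$, noise level $\tau$, threshold $\theta$
>
> Set $S_{-2}=S_{-1}=S_0=\bigcup_jI_j$ and $k=\lceil128/\theta\rceil$. For $j=0,\dots,J-1$:
>
> 1. Let $\mathbf Z$ have rows $Z_i$, $i\in S_{j-2}\cap I_j$, and let $m$ be their number.
> 2. Set $G\leftarrow\Gamma(\mathbf Z\mathbf Z^T-\tau^2DI)\Gamma$, where $\Gamma=I-\mathbf 1\mathbf 1^T/m$.
> 3. Let the diagonal matrix $\Lambda$ hold the eigenvalues of $G$ that are at least $\theta mr_j^2$, keeping at most the largest $k$. Let $U$ hold their orthonormal eigenvectors. Set $B_j\leftarrow\Lambda^{-1/2}U^T\mathbf Z$, or 0 if there are none.
> 4. Let $S_{j+1}$ consist of the $i\in S_j$ in later batches with $\|B_j(Z_i-Z_0)\|\le3r_j/4$.
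>
> **Output:** the average of $Y_i$ over $S_J$ (or 0 if $S_J$ is empty).

*Theorem 2:* Let $0<s\le1$, $n\ge2$, $D>d$, and let $\tau\ge0$ be known. Put
$$\varepsilon:=\min\Big\{1,\ n^{-\frac{2s}{2s+d}}+\tau^{2s}+\Big(\frac{\tau^4D}n\Big)^{\frac{2s}{d+4}}\Big\}.$$
Then
$$\varepsilon\lesssim\mathcal R(\mathcal G_{\rm set})\lesssim(\log n)^s\,\varepsilon .$$
Algorithm 2 attains the upper bound for suitable constants $\theta$ and $K$.

*Proof of the upper bound:* It suffices to show $\mathrm{MSE}\lesssim r_*^{2s}$, and we may assume $r_*\le1$. Put $\Delta_i=\|X_i-X_0\|$ and $m_j=|I_j|r_j^d$. Then $m_j\gtrsim nr_J^d$, which exceeds any fixed multiple of $L$ when $K$ is large.

**1. A good event.** With probability at least $1-C/n$, the following hold for all $j$, with constants independent of $K$.

(i) The set $S^+_j:=\{i\in I_j:\Delta_i\le8r_j\}$ has at most $Cm_j$ elements. For each $l\notin I_j$, including $l=0$, at least $cm_j$ indices $i\in I_j$ satisfy $\|X_i-X_l\|\le r_j/50$.

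(ii) $|\langle\xi_i,X_l-X_0\rangle|\le C\sqrt L\,\Delta_l$ for all $i,l$.

(iii) The noise matrix with rows indexed by $S_j^+$ satisfies (1).

(iv) $\|B_j\xi_i\|\le C\sqrt{kL}\,\|B_j\|$ for $i=0$ and for all $i$ in batches after $I_j$.

Item (i) follows from Chernoff's bound and Ahlfors regularity. Items (ii) and (iii) follow by conditioning on the latent points. For $i\neq0$, item (iv) holds because $B_j$ has rank at most $k$ and is independent of $\xi_i$.

For $i=0$, condition on $X_0$ and the training data. The rows of $B_j$ depend on $\xi_0$ only through $B_0\xi_0,\dots,B_{j-1}\xi_0$. Orthonormalize all these rows in order. Each new direction is determined by the earlier coordinates of $\xi_0$, so its coordinate is a new independent standard normal variable. There are at most $kJ\lesssim kL$ directions, and a chi-square tail bound gives (iv).

**2. The invariant.** On this event we show by induction that, among indices in $I_j\cup\dots\cup I_J$,
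$$\{i:\Delta_i\le r_j\}\subset S_j\subset\{i:\Delta_i\le2r_j\}. \tag{5}$$
For the initial sets this holds because $\Delta_i\le2$. Write $r=r_j$ and $B=B_j$. For the inductive step it suffices to prove
$$\big|\,\|B(Z_l-Z_0)\|-\Delta_l\,\big|\le r/4 \tag{6}$$
for each $l\in S_j$ in a later batch. Such an $l$ has $\Delta_l\le2r$.

By (5), the set $S=S_{j-2}\cap I_j$ is contained in $S_j^+$ and contains every $i\in I_j$ with $\Delta_i\le4r$. In particular, $m=|S|\asymp m_j$. Write $\mathbf Z=\mathbf X+\tau\Xi$ on $S$, and put
$$\bar{\mathbf X}=\Gamma\mathbf X=\Gamma(\mathbf X-\mathbf 1X_0^T),\qquad E=G-\bar{\mathbf X}\bar{\mathbf X}^T .$$
Although $S$ depends on the noise, $\Xi\Xi^T-DI$ is a principal submatrix of the matrix bounded in (iii). Bounding the cross terms entrywise by (ii), we obtain
$$\|E\|\lesssim m\big(\tau r\sqrt L+\tau^2\sqrt{D/m}+\tau^2\big)\lesssim\kappa mr^2,$$
where
$$\kappa:=\frac{\tau\sqrt L}r+\frac{\tau^2}{r^2}\sqrt{\frac{DL}m}\lesssim\frac1K .$$
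We choose $\theta$ below and then take $K$ large, so that $\|E\|\le\theta mr^2/8$. Since $\operatorname{tr}\bar{\mathbf X}\bar{\mathbf X}^T\le64mr^2$, the rank cap in step 3 of the algorithm discards no eigenvalue. Also $U^T\Gamma=U^T$.

**3. The signal.** Let $\bar B=\Lambda^{-1/2}U^T\bar{\mathbf X}$. Then
$$\bar B\bar B^T=I-\Lambda^{-1/2}U^TEU\Lambda^{-1/2},$$
so $\|\bar B\|^2\le9/8$. Hence $\|\bar B(X_l-X_0)\|\le\Delta_l+r/8$.

For the reverse bound, consider the points of $I_j$ within $r/50$ of $X_l$, and those within $r/50$ of $X_0$. Both groups lie in $S$. Let $w$ be the difference of their uniform probability vectors. By (i), $\|w\|^2\le C_1/m$, with $C_1$ independent of $\theta$ and $K$. The vector $u=\bar{\mathbf X}^Tw$ is within $r/25$ of $X_l-X_0$, and
$$\bar Bu=\Lambda^{1/2}U^Tw-\Lambda^{-1/2}U^TEw .$$
The last term has norm at most $\sqrt{\theta C_1}\,r$. The omitted eigenvalues of $G$ are below $\theta mr^2$, so
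$$\|\Lambda^{1/2}U^Tw\|^2\ge w^TGw-\theta mr^2\|w\|^2\ge\|u\|^2-2\theta C_1r^2 .$$
Fix $\theta$ small enough that these bounds give $\|\bar Bu\|\ge\|u\|-r/25$. Then
$$\|\bar B(X_l-X_0)\|\ge\Delta_l-\big(2+\tfrac98\big)\frac r{25}=\Delta_l-\frac r8 .$$

**4. The noise.** We have
$$B(Z_l-Z_0)-\bar B(X_l-X_0)=\tau\Lambda^{-1/2}U^T\Xi(X_l-X_0)+\tau B(\xi_l-\xi_0).$$
By (ii), the first term has norm $\lesssim\tau\sqrt L$. Since $BB^T=I+\tau^2D\Lambda^{-1}$, item (iv) bounds the second by
$$C\tau\sqrt L\,\big(1+\tau\sqrt{D/m}/r\big)=C\kappa r .$$
For large $K$ the sum is at most $r/8$. This proves (6), and hence (5).

**5. Averaging.** On the good event, $S_J$ has at least $cnr_J^d$ elements, all with $\Delta_i\le2r_J$. Neither $S_J$ nor the event uses the labels. Therefore
$$\mathrm{MSE}\lesssim r_J^{2s}+\frac1{nr_J^d}+\frac1n\lesssim r_*^{2s}.\qquad∎$$

**Computational complexity.** Both algorithms run in time polynomial in $n$ and $D$. We do not claim the $O(n\log n)$ cost of [1].

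## IV. Lower Bounds

We use the two-point bound [21]. If a quantity takes values $\alpha,\alpha'$ with equal probability, and the data then have laws $P,P'$, every estimator has mean squared error at least
$$\tfrac14(\alpha-\alpha')^2\big(1-\mathrm{TV}(P,P')\big),\qquad\text{where }\ \mathrm{TV}\le\sqrt{\mathrm{KL}/2}. \tag{7}$$

Throughout, $Y=\pm1$ with mean $f(X)$, and $t$ is uniform on $[0,a]^d$ with $a=1/(2\sqrt d)$. The term $n^{-2s/(2s+d)}$ follows from the usual hypercube argument on this cube, even when the latent points are revealed [3], [21]. For the other terms, let $\tau>0$ and $D'=D-d\asymp D$.

The next lemma measures how well a direction can be learned. It is a version of the mixture calculations in [8].

*Lemma 3:* Let $v$ be uniform on $\{\pm1/\sqrt{D'}\}^{D'}$. For $\mathbf a\in\mathbb R^{m+1}$, let $P_{\mathbf a}$ be the joint law of the vectors $a_iv+\tau\xi_i\in\mathbb R^{D'}$, $0\le i\le m$. Then
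$$\mathrm{KL}(P_{\mathbf a},P_{\mathbf b})\lesssim\frac{\|\mathbf a-\mathbf b\|^2}{\tau^2}\min\Big\{1,\frac{\|\mathbf a\|^2+\|\mathbf b\|^2}{\tau^2D'}\Big\}.$$

*Proof:* After division by $\tau$, the $D'$ coordinates are independent. Each has law $p_\mu=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, where $\mu=\mathbf a/(\tau\sqrt{D'})$. Define $\nu$ likewise from $\mathbf b$. By convexity, $\mathrm{KL}(p_\mu,p_\nu)\le\|\mu-\nu\|^2/2$.

Now suppose $\|\mu\|^2+\|\nu\|^2\le1$, and let $\varphi$ be the standard normal density. We have $p_\nu\ge e^{-1/2}\varphi$ and $\int p_\mu p_\nu/\varphi=\cosh\langle\mu,\nu\rangle$. Thus
$$\mathrm{KL}(p_\mu,p_\nu)\le e^{1/2}\int\frac{(p_\mu-p_\nu)^2}\varphi=e^{1/2}\sum_{j\ge1}\frac{\|\mu^{\otimes2j}-\nu^{\otimes2j}\|^2}{(2j)!}\lesssim\|\mu-\nu\|^2\big(\|\mu\|^2+\|\nu\|^2\big).$$
Multiply by $D'$. ∎

*Proof of the lower bound in Theorem 1:* Draw $v$ as in Lemma 3, and let
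$$X=(0,t_2,\dots,t_d,\ t_1v)\in\mathbb R^d\times\mathbb R^{D'}.$$
This is uniform on a flat cube, so its law is in $\mathcal G_{\rm man}$. Choose $\delta$ comparable to a small multiple of $\min(1,\bar\tau)$, with $a/(2\delta)$ an integer. Set $f(x)=c\,\phi(\langle(0,v),x\rangle)$, where
$$\phi(u)=\delta^s\sin(\pi u/\delta)\quad(s\le1),\qquad \phi(u)=\sin u\quad(s>1).$$
For small $c$, $f\in\mathcal C^s$.

Partition $[0,a)$ into pairs $\{u,u+\delta\}$. Reveal the training parameters $t$, the coordinates $t_2,\dots,t_d$ of the query, and the pair containing its $t_1$. The labels then carry no further information. By Lemma 3, the two members of the pair give
$$\mathrm{KL}\lesssim\frac{\delta^2}{\tau^2}\min\Big\{1,\frac n{\tau^2D}\Big\}\lesssim\frac{\delta^2}{\bar\tau^2},$$
which is small. The mean of $(\phi(u+\delta)-\phi(u))^2$ over the pairs is $\gtrsim\delta^{2s_1}$. Apply (7). ∎

*Proof of the lower bound in Theorem 2:* Since $\mathcal G_{\rm man}\subset\mathcal G_{\rm set}$, only the last term remains. Divide $[0,a]^d$ into cubes $Q$ of side $h$, and assign a unit vector $v_Q\in\mathbb R^{D'}$ to each. With an independent fair sign $\omega$, let
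$$X=(t,\ \omega hv_Q)\qquad(t\in Q). \tag{8}$$
This law is in $\mathcal G_{\rm set}$. The upper mass bound follows by projecting onto $t$. For the lower bound, a ball of radius $r\le4h$ contains a part of its own cube of mass $\gtrsim r^d$. A larger ball contains every point whose $t$ is within $r/2$ of that of its center.

For $t\in Q$, put $\chi(t)=\operatorname{dist}(t,\partial Q)/h$ and
$$f(t,w)=c\,h^s\chi(t)\,\operatorname{clip}_{[-1,1]}\big(\langle w,v_Q\rangle/h\big),$$
with $f=0$ for $t\notin[0,a]^d$. This function is bounded by $ch^s$ and is $Cch^{s-1}$-Lipschitz. It therefore belongs to $\mathcal C^s$ for small $c$. Moreover, $f(X)=c\,h^s\chi(t)\omega$.

Draw the $v_Q$ independently as in Lemma 3. Take $h$ comparable to a small multiple of $\min\{1,(\tau^4D/n)^{1/(d+4)}\}$. We may assume $nh^d\ge1$, since otherwise $h^{2s}\le n^{-2s/(2s+d)}$.

Reveal $(t,\omega)$ for all training points, and $t$ for the query. Only the $n_Q$ training points in the query's cube remain informative. By Lemma 3, the two possible signs of the query give $\mathrm{KL}\lesssim(n_Q+1)h^4/(\tau^4D)$. Its expectation is $\lesssim nh^{d+4}/(\tau^4D)$, which is small. Now (7) gives $\mathrm{MSE}\gtrsim h^{2s}$. ∎

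## V. Examples of Estimators That Do Not Adapt

**Distances to the query.** A *distance rule* is any function of $Z_0$ and the pairs $(\|Z_i-Z_0\|,Y_i)_{i\le n}$. Nearest-neighbor regression and Nadaraya–Watson regression with a radial kernel are examples. We bound all such rules, linear or not, by a moment-matching argument of the kind used in deconvolution [22].

*Theorem 3:* Let $s,\tau>0$, and let $\rho$ be uniform on $[0,a]^d\times\{0\}\subset\mathbb R^D$. For every distance rule there is $f\in\mathcal C^s$, with labels $\pm1$, such that
$$\mathrm{MSE}\gtrsim\min\{1,\tau^2\sqrt D\}^s\,(\log n)^{-2s-1}.$$

For $s=1$ and $D\le n$, the noise term is therefore at least $\tau^2\sqrt D$, up to logarithms and while this is below 1. The optimal noise term is $\tau^2$.

*Proof:* Let $g_\nu$ be the $\chi^2_\nu$ density, and let $q_\lambda$ be the noncentral $\chi^2_D$ density with parameter $\lambda$. The Laplace transform of $q_\lambda$ is $(1+2u)^{-D/2}e^{-\lambda u/(1+2u)}$. Differentiating it $p$ times in $\lambda$ gives
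$$\partial_\lambda^pq_\lambda=2^{-p}(g_{\nu+2}-g_\nu)^{*p}*\pi_\lambda,\qquad\nu=D/p,$$
where $\pi_\lambda$ is a probability measure. Since $g_{\nu+2}(x)=(x/\nu)g_\nu(x)$, we have $\|g_{\nu+2}-g_\nu\|_1\le\sqrt{2/\nu}$. Thus
$$\|\partial_\lambda^pq_\lambda\|_1\le\big(p/(2D)\big)^{p/2}. \tag{9}$$

Take $p=\lceil C\log n\rceil$ and a fixed nonzero smooth function $0\le\chi\le1$ supported in $(0,1)$. Define
$$\phi(t)=\binom{2p}p^{-1}\sum_{j=0}^{2p}(-1)^j\binom{2p}j\chi\big((2p+1)t_1-j\big)\prod_{i\ge2}\chi(t_i).$$
Then $|\phi|\le1$ and $\int\phi^2\gtrsim1/p$. Being a finite difference of order $2p$, $\phi$ is orthogonal to all polynomials of degree $<2p$.

Divide $[0,a]^d$ into cubes of side $h\asymp\min\{1,\tau D^{1/4}\}$, and let $\phi_Q$ be $\phi$ rescaled to $Q$. With independent fair signs $\omega_Q$, set
$$f=c\,(h/p)^s\sum_Q\omega_Q\phi_Q .$$
As a function of the first $d$ coordinates, $f$ belongs to $\mathcal C^s$ for small $c$.

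Condition on $X_0\in Q$, on $Z_0$, and on all signs except $\omega_Q$. With probability at least $1/2$, independently of $X_0$, the first $d$ coordinates of $\xi_0$ have norm at most $\sqrt{2d}$. On this event, the quadratic polynomial $\lambda(x)=\|x-Z_0\|^2/\tau^2$ varies by at most $C\sqrt D$ on $Q$.

The pairs $(\|Z_i-Z_0\|^2/\tau^2,\,Y_i)$ are conditionally i.i.d., with density
$$(u,y)\mapsto\frac12\int\big(1+yf(x)\big)\,q_{\lambda(x)}(u)\,d\rho(x).$$
Expand $q_\lambda$ to order $p-1$ about a value of $\lambda$ attained on $Q$. The Taylor polynomial has degree at most $2p-2$ in $x$, so it integrates to zero against $\phi_Q$. By (9), flipping $\omega_Q$ changes the law of one pair in total variation by at most
$$\frac{(C\sqrt D)^p}{p!}\Big(\frac p{2D}\Big)^{p/2}\le\Big(\frac{C}{\sqrt p}\Big)^p\le\frac1{2n}.$$
The last inequality holds when the constant defining $p$ is large. The laws of all $n$ pairs thus differ by at most $1/2$, and (7) gives $\mathrm{MSE}\gtrsim(h/p)^{2s}/p$. ∎

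**A single projection on a rough set.** The next bound shows that the strategy of Algorithm 1 cannot replace the local projections of Algorithm 2.

*Proposition 1:* Let $s\le1$, $0<\tau\le1$, $k\ge1$ and $D\ge C(k/\tau^2)^{d/(d+2)}$. There are $\rho\in\mathcal G_{\rm set}$ and $f\in\mathcal C^s$ with the following property. Any estimator that sees $Z_0$ only through a linear map of rank $k$, chosen from the training data, has
$$\mathrm{MSE}\gtrsim(\tau^2/k)^{2s/(d+2)} .$$

*Proof:* Use (8) and the same $f$, with $h$ comparable to a small multiple of $(\tau^2/k)^{1/(d+2)}$. The assumption on $D$ allows the $N=(a/h)^d$ vectors $v_Q$ to be orthonormal. Let $P$ be the orthogonal projector onto the row space of the map. Given the training data and the query's $t\in Q$, the two signs give $\mathrm{KL}=2h^2\|P(0,v_Q)\|^2/\tau^2$. The average over $Q$ is at most $2h^2k/(N\tau^2)$, which is small. Apply (7). ∎

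For fixed $k$, this floor $\tau^{4s/(d+2)}$ holds for every $n$. It is of larger order than the term $\tau^{2s}$ in Theorem 2 as $\tau\to0$.

**Ambient polynomials.** The unprojected estimator tested in [1] is not a distance rule, but a classical leverage computation shows that it has a separate cost. Let $f=0$, with labels $\pm1$. On a fixed cell containing the query and $m\ge q=\binom{D+r}r$ training points, fit an ambient polynomial of degree $r$ by untruncated least squares.

For every $\tau>0$ the design has full rank almost surely. The prediction variance is at least the leverage of the query among all $m+1$ points. By exchangeability, the mean of that leverage is $q/(m+1)$. For the quadratic fits in [1], with $D=20$ and $d=3$, we have $q=231$ however small the noise is, whereas the projected fit has 10 coefficients.

We make no claim about regularized ambient methods such as kernel ridge regression. The logarithmic gap in Theorem 2, and its extension to $s>1$, remain open.
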